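# Wavelet Approximation and Optimal Unconditional Bases in $L_p$

Claude

*Autonomous unpublished manuscript*

In $L_2$, curvelets and related systems approximate images with edges much faster than wavelets do. We show that no unconditional basis can do this in $L_p$, $1<p<\infty$, $p\neq2$. Suppose that a compactly supported function and all of its small translations, rotations, and dilations are approximated uniformly to accuracy $O(n^{-s})$ by $n$ terms of some unconditional basis of $L_p$. If $s<1-1/p$, then sufficiently regular wavelets achieve the same accuracy. No restriction on $s$ is needed for piecewise smooth functions with a smooth edge or, up to an arbitrarily small loss in the exponent, for convex classes. The same results hold in $L_2$ for bases that are also unconditional in one other $L_q$. Consequently, a class that contains the piecewise smooth images and is invariant under sign changes in such a basis cannot be encoded at a better rate than wavelet tree encoding attains on those images.

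*Key Words:* unconditional basis; $n$-term approximation; edges; encoding; Kolmogorov entropy.

## 1. INTRODUCTION

Compression by thresholding and quantization is reliable in $L_p$ because wavelets form an unconditional basis there. Cohen, Dahmen, Daubechies, and DeVore [2] built on this property a tree encoder that is optimal on Besov balls and on the larger tree spaces $\mathcal B_\lambda(L_p)$. They also pointed out its weakness. These spaces do not notice sign changes of the wavelet coefficients, whereas the edges of an image are destroyed by them. Accordingly, on piecewise smooth images in $L_2$ their encoder has distortion $O(n^{-1/2})$ with $n$ bits, while $O(n^{-1})$ is possible for $C^2$ edges. Their article ends with a call for other algorithms and narrower function classes.

The most natural response is to keep the method and change the basis. In $L_2$ this succeeds with curvelets and shearlets [1, 12]. This article asks whether it can succeed in the other metrics treated in [2]. For edges the answer is negative for every $p\ne2$, and the reason has little to do with edges.

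### 1.1. Background and Motivation

Let $1<p<\infty$ and $Q:=[0,1]^d$. Let $\Omega$ be any measurable set with $Q\subset\Omega\subset\mathbb R^d$. For an unconditional basis $\Phi$ of $L_p(\Omega)$, we write $\sigma_n(f,\Phi)_p$ for the error of $n$-term approximation, and $\sigma_n(K,\Phi)_p$ for its supremum over a class $K$. We also allow redundant unconditional expansions, which we call *frames*; the precise definitions are in Section 2.

The competitors of a wavelet basis $\Psi$ are numerous. They include tensor product and anisotropic wavelets, and the images of these under any isomorphism of $L_p$. No comparison is possible on a single function, which might itself belong to $\Phi$. However, a model for images should tolerate a small movement of the camera. For $0<\delta\le1/2$, let $G_\delta$ be the set of maps
$$g(y)=Ay+t,\qquad A\in(0,\infty)\cdot SO(d),\quad \|A-\mathrm{Id}\|\le\delta,\quad |t|\le\delta,$$
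and define the *orbit*
$$\mathcal O_\delta(f):=\{f\circ g:\ g\in G_\delta\}.\tag{1.1}$$

We call $\Phi$ *admissible for $L_p$* if it is an unconditional frame of $L_p(\Omega)$ and also of $L_q(\Omega)$ for at least one $q\in(1,\infty)$ with $q\ne2$. **When $p\neq2$, every unconditional basis or frame of $L_p(\Omega)$ is admissible**, since we may take $q=p$.

For $d\ge2$, an *edge function of order* $\nu\in\{0,1,2,\dots\}$ is a function
$$f=f_0+f_1F_+^\nu .\tag{1.2}$$
Here $f_0,f_1$ are $C^\infty$ with compact support in the interior of $Q$, and $F\in C^\infty(\mathbb R^d)$. We require that $\nabla F\neq0$ on $\Sigma:=\{F=0\}$ and that $f_1$ does not vanish identically on $\Sigma$. We interpret $F_+^0$ as $1_{\{F>0\}}$. The indicator of a ball is an example with $\nu=0$.

THEOREM 1.1. *Let $\Phi$ be admissible for $L_p$, let $0<\delta\le 1/2$, and let $f\in L_p$ have compact support in the interior of $Q$. Let $\Psi$ be a compactly supported orthonormal wavelet basis of sufficiently high regularity.*

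(i) *If $0<s<1-1/p$ and $\sigma_n(\mathcal O_\delta(f),\Phi)_p=O(n^{-s})$, then $\sigma_n(f,\Psi)_p=O(n^{-s})$.*

(ii) *If $d\geq 2$ and $f$ is an edge function of order $\nu$, then*
$$\sigma_n(\mathcal O_\delta(f),\Phi)_p\ge c\,n^{-(\nu+1/p)/(d-1)},\qquad n\geq 1,$$
*for some $c>0$, and wavelet tree approximation attains this rate.*

(iii) *If $s>0$ and $\sigma_n(\operatorname{conv}\mathcal O_\delta(f),\Phi)_p=O(n^{-s})$, then $\sigma_n(f,\Psi)_p=O(n^{-s'})$ for every $s'<s$.*

The estimates in (i) and (iii) are uniform over bounded sets of functions with a common support, so they apply to classes. We do not know whether (i) holds for arbitrary $f$ when $s\ge1-1/p$.

The closest earlier result is Donoho's theorem [4] that an unconditional basis is essentially the best orthonormal basis for a class that is invariant under sign changes *in that basis*. Lower bounds for general bases, frames, and dictionaries go back to Kashin [11]; see also [3, 6]. They are obtained by finding large cubes or balls inside the class. An orbit (1.1) has no sign symmetry and depends on only finitely many parameters, so that method is not available here.

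It is classical that unconditionality in $L_p$, $p\ne2$, is restrictive. Gaposhkin [9] showed that it fails for uniformly bounded orthonormal bases, and Olevskii [14] showed that the Haar system has the smallest unconditional constant. Recent restrictions on unconditional frames appear in [13]. These results do not compare rates of approximation. Our argument does borrow an idea from Banach space theory: comparing two different norms of a random sum can force its terms to be almost disjoint. It appears in the work of Dor [7] and of Johnson, Maurey, Schechtman, and Tzafriri [10].

### 1.2. Kolmogorov Entropy

For $W\subset L_p(\Omega)$, let $\varepsilon_n(W)$ be the infimum of the radii for which $2^n$ balls cover $W$. This is the smallest distortion of an encoder for $W$ that uses $n$ bits.

Suppose that $W$ is invariant under sign changes in some admissible basis and contains the orbit of a single disc in the plane. We shall prove that
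$$\varepsilon_n(W)\ge c\,n^{-1/p}.\tag{1.3}$$
The tree encoder of [2] attains this rate on that orbit. Thus the loss observed in [2] is shared by every description of images that ignores signs in an admissible basis. A related statement for general classes is given in Theorem 8.2.

### 1.3. Organization of Material

Section 2 contains definitions and the results that we use from [2]. In Section 3 we show that, in an admissible frame, local averages can be computed approximately from almost disjoint sets of coefficients. In Section 4 we remove the error by averaging over $G_\delta$. The three parts of Theorem 1.1 are proved in Sections 5, 6, and 7. Section 8 treats encoding, and Section 9 discusses the hypotheses.

## 2. WAVELET DECOMPOSITIONS AND UNCONDITIONAL FRAMES

Functions on $\mathbb R^d$ are restricted to $\Omega$ when they are expanded in $\Phi$, and functions on $\Omega$ are extended by zero. We write $p'$ for the conjugate exponent. The set of dyadic subcubes of $Q$ of sidelength $2^{-j}$ is $\mathcal D_j$, and $\mathcal D:=\bigcup_{j\ge0}\mathcal D_j$. The cube $I\in\mathcal D_j$ is $x_I+2^{-j}Q$. We fix a compact subset $Q_0$ of the interior of $Q$.

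The wavelets $\psi^v$ are compactly supported, orthonormal, and of class $C^r$, and they have $r$ vanishing moments. We always assume $r>d$. For a dyadic cube $J$ of sidelength $2^{-l}\le1$, put
$$\psi^v_J:=|J|^{-1/p'}\psi^v(2^l(\cdot-x_J)),\qquad a_J(f):=\sum_v|\langle f,\psi_J^v\rangle|,$$
where the scaling function is included when $l=0$. Then $a_J(f)\le C\|f\|_p$.

Let $a_1^*(f)\ge a_2^*(f)\ge\cdots$ be the rearrangement of $(a_J(f))_{J\in\mathcal D}$. If $f$ is supported in $Q_0$, only a bounded number of cubes outside $\mathcal D$ carry nonzero coefficients.

Let $\mathcal T(f,\eta)$ be the smallest tree containing all $J$ with $a_J(f)\ge\eta$. The space $\mathcal B_\lambda(L_p)$ is defined by the condition $\#\mathcal T(f,\eta)\le C\eta^{-\lambda}$ for all $\eta>0$.

THEOREM 2.1 [2, Theorems 3.1, 4.1, 7.1 and Corollary 4.2]. *Let $0<sd<r$ and $1/\tau=s+1/p$. Consider functions supported in a fixed bounded set.*

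(i) *For $0<\mu\le\infty$ and $f$ supported in $Q_0$,*
$$\|f\|_p+\|(2^{ls}\sigma_{2^l}(f,\Psi)_p)_{l\geq 0}\|_{\ell_\mu}\asymp\|f\|_p+\|(2^{l/\tau}a^*_{2^l}(f))_{l\geq 0}\|_{\ell_\mu}.$$
*For $\mu=\tau$, both sides are equivalent to the quasi-norm of $B^{sd}_\tau(L_\tau)$.*

(ii) *On bounded subsets of $\mathcal B_\tau(L_p)$, tree approximation with $n$ terms has error $O(n^{-s})$, and the tree encoder with $n$ bits has distortion $O(n^{-s})$.*

(iii) *If $s>1/p'$, then $B^{sd}_\infty(L_1)$ is continuously embedded in $\mathcal B_\tau(L_p)$.*

An *unconditional frame* $\Phi$ of $L_p(\Omega)$ is a sequence of pairs $(\phi_i,\phi_i^*)\in L_p\times L_{p'}$ such that
$$h=\sum_{i}c_i(h)\phi_i,\qquad c_i(h):=\langle h,\phi_i^*\rangle,$$
with unconditional convergence for every $h\in L_p(\Omega)$. For $\Lambda\subset\mathbb N$, define
$$\|h\|_\Lambda:=\sup_{|\epsilon_i|\le1}\Big\|\sum_{i\in\Lambda}\epsilon_ic_i(h)\phi_i\Big\|_p=\sup_{\|u\|_{p'}\le1}\sum_{i\in\Lambda}|c_i(h)\langle\phi_i,u\rangle|.\tag{2.1}$$
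This is a seminorm in $h$, and it increases with $\Lambda$. By the uniform boundedness principle (see [13, Lemma 2.1]), there is a constant $\kappa$ with
$$\|h\|_{\mathbb N}\le\kappa\|h\|_p.\tag{2.2}$$
We set
$$\sigma_n(h,\Phi)_p:=\inf_{\#\Lambda\le n}\|h\|_{\Lambda^c}.\tag{2.3}$$

For a basis, (2.3) is the usual error of best $n$-term approximation, up to the factor $\kappa$. For a Parseval frame of $L_2$, it is at most the $\ell_2$ norm of the coefficients that remain after the $n$ largest are removed. In every case,
$$\sigma_{n+m}(h+h',\Phi)_p\le\sigma_n(h,\Phi)_p+\sigma_m(h',\Phi)_p.\tag{2.4}$$

We work with real scalars. A complex frame splits into real and imaginary parts, which changes $n$ and $\sigma_n$ by at most a factor of two. From now on $\Phi$ is admissible for $L_p$. Constants may depend on $\Phi,p,q,d,\delta,\Psi,Q_0$ and on the exponents under discussion.

## 3. LOCALIZATION OF AN ADMISSIBLE FRAME

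Let $\chi_I:=|I|^{-1/p'}1_I$. The local average $\langle h,\chi_I\rangle$ is the sum of the series $\sum_ic_i(h)\langle\phi_i,\chi_I\rangle$. Given a set $Z_I\subset\mathbb N$, we define $\tilde\chi_I\in L_{p'}(\Omega)$ by keeping only part of this series:
$$\langle h,\tilde\chi_I\rangle:=\sum_{i\in Z_I}c_i(h)\langle\phi_i,\chi_I\rangle.\tag{3.1}$$
By (2.2), $\|\tilde\chi_I\|_{p'}\le\kappa$. The next theorem is the only place where $q\ne2$ is used.

THEOREM 3.1. *For each $\epsilon>0$ there are sets $Z_I$, $I\in\mathcal D$, and a constant $C_\epsilon$ with the following properties.*

(i) *For every $j\ge0$,*
$$\sum_{I\in\mathcal D_j}|I|^{1/p'}\int\frac{|\chi_I(y)-\tilde\chi_I(y)|}{(1+2^j|y-x_I|)^{d+1}}\,dy\le\epsilon.$$

(ii) *Each $i$ belongs to $Z_I$ for at most $C_\epsilon$ cubes $I$ of any one level.*

(iii) *For each $i$ and each finite nonempty $\Gamma\subset\mathcal D$,*
$$\sum_{I\in\Gamma:\ i\in Z_I}|\langle\phi_i,\chi_I\rangle|\le C_\epsilon\max_{I\in\Gamma}|\langle\phi_i,\chi_I\rangle|.$$

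*Proof.* If $q>2$, take $\alpha=2$ and $q'<\beta<2$. If $q<2$, take $q<\alpha<2$ and $\beta=2$. In both cases $\beta<\alpha'$. Moreover, a symmetric $\alpha$-stable random variable has a finite moment of order $q$, and a symmetric $\beta$-stable one has a finite moment of order $q'$. Here 2-stable means Gaussian.

Put $\gamma:=d/(2p')$, $b_{I,i}:=\int_I\phi_i$, and
$$V_{i,j}:=\Big(\sum_{l=0}^j\sum_{J\in\mathcal D_l}\big|2^{-\gamma(j-l)}b_{J,i}\big|^\beta\Big)^{1/\beta}.$$
For a number $\eta>0$ to be chosen below, define
$$Z_I:=\{i:\ |b_{I,i}|>\eta V_{i,j}\},\qquad I\in\mathcal D_j.$$
Property (ii) holds with the constant $\eta^{-\beta}$.

Suppose that $i\in Z_I$ with $I\in\mathcal D_j$, and that $J\in\mathcal D_l$ with $l\le j$. Then $2^{-\gamma(j-l)}|b_{J,i}|\le V_{i,j}\le\eta^{-1}|b_{I,i}|$. Since $d/p'=2\gamma$, this gives
$$|\langle\phi_i,\chi_J\rangle|\le\eta^{-1}2^{-\gamma(j-l)}|\langle\phi_i,\chi_I\rangle|.$$
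Take for $I$ a smallest cube occurring in the sum in (iii). Using (ii) on each level and summing the geometric series proves (iii).

To prove (i), fix $j$. For $I\in\mathcal D_j$, let
$$\theta_I(y):=\operatorname{sign}(\chi_I-\tilde\chi_I)(y)\,(1+2^j|y-x_I|)^{-d-1}.$$
These functions belong to $L_p\cap L_q$, and $\sum_{I\in\mathcal D_j}|\theta_I(y)|\le C(1+|y|)^{-d-1}$. Put
$$U_i:=\Big(\sum_{I\in\mathcal D_j}|c_i(\theta_I)|^\alpha\Big)^{1/\alpha}.$$

Let $X_I$ be standard symmetric $\alpha$-stable variables and $X_J'$ standard symmetric $\beta$-stable variables, all independent. Form the random functions
$$h:=\sum_{I\in\mathcal D_j}X_I\theta_I,\qquad u:=\sum_{l=0}^j2^{-\gamma(j-l)}\sum_{J\in\mathcal D_l}X'_J1_J.$$
Minkowski's inequality, applied at each point $y$, gives $\mathbb E\|h\|_q^q\le C$ and $\mathbb E\|u\|_{q'}^{q'}\le C$. The constants are independent of $j$ and $\eta$. By stability, $\mathbb E|c_i(h)|=c_\alpha U_i$ and $\mathbb E|\langle\phi_i,u\rangle|=c_\beta V_{i,j}$.

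Unconditionality in $L_q$ gives
$$\sum_i|c_i(h)\langle\phi_i,u\rangle|\le C\|h\|_q\|u\|_{q'}.$$
Taking expectations and using the independence of $h$ and $u$, we obtain
$$\sum_iU_iV_{i,j}\le C.\tag{3.2}$$

The left side of (i) equals $\sum_{I\in\mathcal D_j}\sum_{i\notin Z_I}c_i(\theta_I)b_{I,i}$. For fixed $i$, Hölder's inequality and the definition of $Z_I$ give
$$\sum_{I\in\mathcal D_j:\ i\notin Z_I}|c_i(\theta_I)b_{I,i}|\le U_i\big((\eta V_{i,j})^{\alpha'-\beta}V_{i,j}^\beta\big)^{1/\alpha'}=\eta^{1-\beta/\alpha'}U_iV_{i,j}.$$
By (3.2), the left side of (i) is at most $C\eta^{1-\beta/\alpha'}$. This is at most $\epsilon$ when $\eta$ is small enough. ■

Property (iii) transfers sparsity from the coefficients $c_i(h)$ to the numbers $\langle h,\tilde\chi_I\rangle$. For $\Lambda\subset\mathbb N$, let $s_I^\Lambda(h)$ be the part of the sum (3.1) with $i\in\Lambda$.

LEMMA 3.2. *For every $\Lambda\subset\mathbb N$ and every finite $\Gamma\subset\mathcal D$,*
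$$\sum_{I\in\Gamma}|s_I^\Lambda(h)|\le C\min(\#\Lambda,\#\Gamma)^{1/p'}\|h\|_\Lambda .$$

*Proof.* For each $i\in\Lambda$, select a cube that attains the maximum in Theorem 3.1(iii). The set $\Gamma'$ of selected cubes has at most $\min(\#\Lambda,\#\Gamma)$ elements.

Let $u:=\sum_{I\in\Gamma'}\pm\chi_I$, with independent random signs. Then
$$\max_{I\in\Gamma}|\langle\phi_i,\chi_I\rangle|\le\mathbb E|\langle\phi_i,u\rangle|,\qquad i\in\Lambda.$$
Hence, by (2.1),
$$\sum_{I\in\Gamma}|s_I^\Lambda(h)|\le C\,\mathbb E\sum_{i\in\Lambda}|c_i(h)\langle\phi_i,u\rangle|\le C\|h\|_\Lambda\,\mathbb E\|u\|_{p'}.$$
At almost every point, the nonzero values $\chi_I$ are distinct terms of a geometric progression, as in Temlyakov's inequality [15]. Therefore
$$|u|^{p'}\le C\max_{I\in\Gamma'}\chi_I^{p'}\le C\sum_{I\in\Gamma'}|I|^{-1}1_I,$$
and so $\|u\|_{p'}\le C(\#\Gamma')^{1/p'}$. ■

For an integer $M\ge1$, define
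$$S_M(h):=\sup_{\#\Gamma\le M}\sum_{I\in\Gamma}|\langle h,\tilde\chi_I\rangle|.$$

COROLLARY 3.3. *For all integers $k,M\ge1$ and $L\ge0$,*
$$S_M(h)\le C\big(k^{1/p'}\|h\|_p+M^{1/p'}\sigma_k(h,\Phi)_p\big),\tag{3.3}$$
$$S_{2^L}(h)\le C\Big(\|h\|_p+\sum_{l=0}^L2^{l/p'}\sigma_{2^l}(h,\Phi)_p\Big).\tag{3.4}$$

*Proof.* For (3.3), apply Lemma 3.2 to a set $\Lambda$ with $\#\Lambda\le k$ and to its complement. Then take the infimum over $\Lambda$.

For (3.4), take sets $\Lambda_l$ with $\#\Lambda_l\le2^l$. Partition $\mathbb N$ into $\Lambda_0$, the sets $\Lambda_l\setminus\bigcup_{m<l}\Lambda_m$ for $1\le l\le L$, and the remainder. By Lemma 3.2, these parts contribute at most
$$C\|h\|_p,\qquad C2^{l/p'}\|h\|_{\Lambda_{l-1}^c},\qquad C2^{L/p'}\|h\|_{\Lambda_L^c},$$
respectively. Now take the infimum over the sets $\Lambda_l$. ■

## 4. AVERAGING OVER SIMILARITIES

Theorem 3.1 says little about $\tilde\chi_I$ far from $I$. Averaging over rotations and dilations will suppress this distant part and produce a reproducing formula of Calderón type.

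Choose $j_0\ge1$ with $(1+\sqrt d)2^{-j_0}\le\delta/2$. Fix a cube $P\in\mathcal D_{j_0}$, and set
$$P^*:=\{x:\operatorname{dist}(x,P)\le2^{-j_0}\},\qquad \mathcal D_j(P):=\{I\in\mathcal D_j: I\subset P\}.$$
Let $dA$ be Haar measure on $(0,\infty)\cdot SO(d)$. Let $w$ be a smooth probability density on this group, supported where $\|A-\mathrm{Id}\|\le\delta/(2\sqrt d)$. Writing $g_{A,t}(y):=Ay+t$, we have
$$g_{A,\,x-Ax_I}\in G_\delta\qquad\text{for } x\in P^*,\ I\subset P,\ A\in\operatorname{supp}w.\tag{4.1}$$

Let $\mathcal A:=\{\xi:\ 1/8\le2\sqrt d\,|\xi|\le1\}$. Choose a smooth radial function $\zeta$, supported in the interior of $\mathcal A$, with $\sum_{j\in\mathbb Z}\zeta(2^{-j}\xi)=1$ for $\xi\ne0$. Let $\Delta_j$ be the Fourier multiplier with symbol $\zeta(2^{-j}\xi)$.

Consider the function
$$E(\xi,z):=\int w(A)e^{i\xi\cdot Az}\,dA.$$
As $X$ ranges over the Lie algebra $\mathbb R\,\mathrm{Id}+\mathfrak{so}(d)$, the vector $XAz$ ranges over all of $\mathbb R^d$ when $z\neq 0$. By compactness, the phase $A\mapsto\xi\cdot Az$ therefore has gradient at least $c|z|$ on $\operatorname{supp} w$ for $\xi\in\mathcal A$. All its derivatives are $O(|z|)$. Integration by parts gives, for every multi-index $m$ and every $N$,
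$$|\partial_\xi^mE(\xi,z)|\le C_{m,N}(1+|z|)^{-N},\qquad\xi\in\mathcal A.\tag{4.2}$$

Let $C_0$ be the constant in (4.2) for $m=0$ and $N=d+1$. We apply Theorem 3.1 once and for all with
$$\epsilon:=2^{-j_0d}/(8C_0).$$

For each $j\ge j_0$, let $\mathcal G_j$ be any subset of $\mathcal D_j(P)$ containing at least half of its cubes. Except in Section 7, we take $\mathcal G_j=\mathcal D_j(P)$. Define
$$T_jf(x):=\frac{2^{jd/p}}{\#\mathcal G_j}\sum_{I\in\mathcal G_j}\int w(A)\,\langle f\circ g_{A,\,x-Ax_I},\tilde\chi_I\rangle\,dA.\tag{4.3}$$
Since $\|\tilde\chi_I\|_{p'}\le\kappa$,
$$\|T_jf\|_\infty\le C2^{jd/p}\|f\|_p.\tag{4.4}$$

LEMMA 4.1. *For all $f\in L_p(\mathbb R^d)$ and $j\ge j_0$,*
$$\Delta_jf=\rho_j*T_jf,\qquad\hat\rho_j(\xi)=(\zeta/m_j)(2^{-j}\xi).$$
*Here $|m_j|\ge1/4$ on $\mathcal A$, and each derivative of $m_j$ is bounded on $\mathcal A$, uniformly in $j$ and $\mathcal G_j$.*

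*Proof.* Let $\Theta_j$ be the average over $I\in\mathcal G_j$ of the rescaled functions $|I|^{1/p'}\tilde\chi_I(x_I+2^{-j}z)$. Then $\|\Theta_j\|_{p'}\le\kappa$, and a change of variables turns (4.3) into
$$T_jf(x)=\int w(A)\int f(x+2^{-j}Az)\,\Theta_j(z)\,dz\,dA.$$
The same rescaling sends $\chi_I$ to $1_Q$. Since $2^{-jd}\#\mathcal G_j\ge|P|/2$, Theorem 3.1(i) gives
$$\int|\Theta_j-1_Q|\,(1+|z|)^{-d-1}dz\le\frac{2\epsilon}{|P|}=\frac1{4C_0}.\tag{4.5}$$

Put $m_j(\xi):=\int E(\xi,z)\Theta_j(z)\,dz$. Its derivatives are bounded on $\mathcal A$ by (4.2) and Hölder's inequality. For $\xi\in\mathcal A$, $z\in Q$, and $A\in\operatorname{supp}w$, we have $|\xi\cdot Az|\le1$. Thus
$$\operatorname{Re}\int_QE(\xi,z)\,dz\ge\cos1>1/2.$$
Together with (4.5), this shows that $|m_j|\ge1/4$ on $\mathcal A$.

By Fourier inversion, (4.2), and Fubini's theorem, $T_j$ acts as the multiplier $m_j(2^{-j}\xi)$ on Schwartz functions with spectrum in $2^j\mathcal A$. It also commutes with translations. Hence, for Schwartz functions $f$,
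$$\rho_j*T_jf=T_j(\rho_j*f)=\Delta_jf.$$
Both sides are continuous from $L_p$ to $L_\infty$, so the identity extends to all $f\in L_p$. ■

LEMMA 4.2. *Let $M\geq1$ be an integer. Let $u_j$, $j\ge j_0$, be measurable functions with $0\le u_j\le1$ and $\sum_j2^{jd}\int u_j\le M$. Then*
$$\sum_{j\ge j_0}2^{jd/p'}\int_{P^*}|T_jf|\,u_j\le C\sup_{g\in G_\delta}S_M(f\circ g).$$

*Proof.* Insert (4.3). In the term indexed by $I$, substitute $x=Ax_I+t$, so that $x=g(x_I)$ with $g=g_{A,t}$. By (4.1), the left side is at most
$$\frac2{|P|}\int w(A)\int_{|t|\le\delta}\ \sum_{j\ge j_0}\sum_{I\in\mathcal D_j(P)}u_j(g(x_I))\,|\langle f\circ g,\tilde\chi_I\rangle|\,dt\,dA.$$
Put
$$M(g):=\sum_j\sum_{I\in\mathcal D_j(P)}u_j(g(x_I)).$$
In the inner double sum, the $M$ largest values of $|\langle f\circ g,\tilde\chi_I\rangle|$ contribute at most $S_M(f\circ g)$. Each remaining value is at most $S_M(f\circ g)/M$. The double sum is therefore at most $(1+M(g)/M)\,S_M(f\circ g)$. Finally, for each $A$,
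$$\int M(g_{A,t})\,dt=\sum_j|P|2^{jd}\int u_j\le|P|M,$$
which proves the lemma. ■

## 5. AN INVERSE THEOREM FOR ARBITRARY FRAMES

We can now bound the wavelet coefficients of an arbitrary function by approximation errors in $\Phi$.

THEOREM 5.1. *For every $f\in L_p(\mathbb R^d)$ and every $L\ge0$,*
$$\sum_{m=1}^{2^L}a_m^*(f)\le C\Big(\|f\|_p+\sum_{l=0}^L2^{l/p'}\sigma_{2^l}(\mathcal O_\delta(f),\Phi)_p\Big),\tag{5.1}$$
*with $C$ independent of $f$ and $L$.*

*Proof.* The cubes of level less than $j_0$ contribute at most $C\|f\|_p$, and there are finitely many choices of $P$. It is therefore enough to bound $\sum_{J\in\Gamma}a_J(f)$, where $\Gamma$ consists of at most $2^L$ dyadic subcubes of one $P$.

Write $f=f_{\rm low}+\sum_{j\ge j_0}\Delta_jf$, with convergence in $L_p$. The function $f_{\rm low}$ is the convolution of $f$ with a fixed Schwartz function. The vanishing moments give
$$a_J(f_{\rm low})\le C2^{-l(r+d/p)}\|f\|_p,\qquad J\in\mathcal D_l.$$
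Since $r>d$, the sum of these terms over $\mathcal D$ is at most $C\|f\|_p$.

By Lemma 4.1, the remaining terms contribute at most
$$\sum_{j\ge j_0}2^{jd/p'}\int|T_jf|\,u_j,\qquad u_j:=2^{-jd/p'}\sum_{J\in\Gamma}\sum_v|\rho_j(-\,\cdot)*\psi_J^v|.\tag{5.2}$$
The functions $2^{-jd}\rho_j(2^{-j}\cdot)$ form a bounded set in the Schwartz class, and all their moments vanish. Apply Taylor's formula to the coarser of the two factors in the convolution. This gives the usual almost orthogonality estimate (see [8]): for $J\in\mathcal D_l$, $m:=\min(j,l)$, and any $N$,
$$|\rho_j(-\,\cdot)*\psi_J^v(x)|\le C_N\,2^{-r|j-l|}\,2^{-ld/p}\,\frac{2^{md}}{(1+2^m|x-x_J|)^N}.\tag{5.3}$$

Take $N=2d+1$. Summing (5.3) over all cubes gives
$$u_j\le C\sum_l2^{-r|j-l|}2^{(l-j)d/p'}\le C.$$
Integrating (5.3) gives, with $l$ the level of $J$,
$$\sum_j2^{jd}\int u_j\le C\sum_{J\in\Gamma}\sum_j2^{-r|j-l|}2^{(j-l)d/p}\le C2^L.$$
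Hence Lemma 4.2 applies to $u_j/C$ with $M=2^L$. Combined with (3.4), it bounds the part of (5.2) over $P^*$ by the right side of (5.1).

Outside $P^*$, we have $|x-x_J|\ge2^{-j_0}$. By (4.4) and (5.3), that part of (5.2) is at most
$$C\|f\|_p\sum_{j,l}2^{jd/p+ld/p'}\,2^{-r|j-l|}\,2^{-m(d+1)}\le C\|f\|_p\sum_{j,l}2^{-(r-d)|j-l|}\,2^{-m}\le C\|f\|_p.$$
This proves (5.1). ■

COROLLARY 5.2. *Let $0<s<1-1/p$ and $0<\mu\le\infty$. If $f\in L_p$ is supported in $Q_0$, then*
$$\|(2^{ls}\sigma_{2^l}(f,\Psi)_p)_l\|_{\ell_\mu}\le C\Big(\|f\|_p+\|(2^{ls}\sigma_{2^l}(\mathcal O_\delta(f),\Phi)_p)_l\|_{\ell_\mu}\Big).$$
*In particular, if the right side is finite for $\mu=\tau:=(s+1/p)^{-1}$, then $f\in B_\tau^{sd}(L_\tau)$.*

*Proof.* Let $\theta:=1/p'-s=1-1/\tau>0$. The left side of (5.1) is at least $2^La^*_{2^L}(f)$. Thus
$$2^{L/\tau}a_{2^L}^*(f)\le C\Big(2^{-L\theta}\|f\|_p+\sum_{l=0}^L2^{-(L-l)\theta}\,2^{ls}\sigma_{2^l}(\mathcal O_\delta(f),\Phi)_p\Big).$$
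Convolution with a geometrically decaying sequence is bounded on $\ell_\mu$. The result now follows from Theorem 2.1(i). ■

The case $\mu=\infty$ is Theorem 1.1(i).

## 6. PIECEWISE SMOOTH FUNCTIONS

At high rates, the terms with small $l$ dominate the right side of (5.1). For edge functions we can reduce them by first taking finite differences, which involve only a few elements of the orbit.

For an integer $R\ge1$, let $H_j$ be the multiplier with symbol $b(2^{-j}\xi)$, where
$$b(\xi):=\sum_{\ell=1}^d(2-2\cos\xi_\ell)^R.$$
Up to sign, $H_j$ is the sum of the central differences of order $2R$ and step $2^{-j}$ in the coordinate directions.

LEMMA 6.1. *Let $j$ be sufficiently large, depending on $R$ and $\delta$, and let $k,M\geq1$ be integers. If $f\in L_p(\mathbb R^d)$ and $B\subset Q$ has measure $|B|\le M2^{-jd}$, then*
$$2^{jd/p'}\int_B|\Delta_jf|\le C\big(k^{1/p'}\|H_jf\|_p+M^{1/p'}\sigma_k(\mathcal O_\delta(f),\Phi)_p\big).$$

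*Proof.* We use Section 4 with $\delta/2$ in place of $\delta$. We may assume that $B$ lies in one cube $P$.

The function $b$ has no zero on $\mathcal A$. Lemma 4.1 therefore gives
$$\Delta_jf=\rho_j'*T_j(H_jf),$$
where $\rho'_j$ has symbol $(\zeta/(bm_j))(2^{-j}\xi)$ and satisfies the same estimates as $\rho_j$. The function $u:=|\rho_j'(-\,\cdot)|*1_B$ satisfies
$$u\le C,\qquad 2^{jd}\int u\le CM,\qquad\int_{\mathbb R^d\setminus P^*}u\le C2^{-jd}.$$
Using Lemma 4.2 on $P^*$ and (4.4) outside it, we find
$$2^{jd/p'}\int_B|\Delta_jf|\le C\Big(\sup_{g\in G_{\delta/2}}S_M((H_jf)\circ g)+\|H_jf\|_p\Big).$$

Suppose that $R2^{-j}\le\delta/2$. Then each $(H_jf)\circ g$ is a combination, with fixed coefficients, of at most $n_R:=d(2R+1)$ elements of $\mathcal O_\delta(f)$. By (2.4),
$$\sigma_{n_Rk}((H_jf)\circ g,\Phi)_p\le C\sigma_k(\mathcal O_\delta(f),\Phi)_p.$$
Now apply (3.3) with $n_Rk$ in place of $k$. ■

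THEOREM 6.2. *Let $d\ge2$, let $f$ be an edge function of order $\nu$, and put $s:=(\nu+1/p)/(d-1)$. There is a constant $c>0$, depending also on $f$, such that*
$$\sigma_n(\mathcal O_\delta(f),\Phi)_p\ge c\,n^{-s},\qquad n\ge1.\tag{6.1}$$
*If $r\ge2\nu+2$, then $\mathcal O_\delta(f)$ is bounded in $\mathcal B_\tau(L_p)$, where $1/\tau=s+1/p$.*

*Proof.* Choose $2R\ge\nu+1$. The function $f$ has compact support, belongs to $W^\nu_\infty$, and has bounded derivatives of all orders on each side of $\Sigma$. Thus $|H_jf|\le C2^{-j\nu}$ within distance $R2^{-j}$ of $\Sigma$, and $|H_jf|\le C2^{-2Rj}$ elsewhere. It follows that
$$\|H_jf\|_p\le C2^{-j(\nu+1/p)}.\tag{6.2}$$

Let $\Sigma_0$ be a compact patch of $\Sigma$ on which $f_1\neq0$, and let $\mathbf n:=\nabla F/|\nabla F|$. For $x\in\Sigma_0$, the functions $2^{j\nu}(f_1F_+^\nu)(x+2^{-j}z)$ are bounded by $C(1+|z|)^\nu$. They converge for almost every $z$ to $f_1(x)(\nabla F(x)\cdot z)_+^\nu$. Also, $\Delta_jf_0$ decays faster than any power of $2^{-j}$. By dominated convergence and compactness,
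$$2^{j\nu}\Delta_jf(x+2^{-j}t\,\mathbf n(x))\longrightarrow f_1(x)|\nabla F(x)|^\nu\,h_\nu(t),$$
uniformly for $x\in\Sigma_0$ and bounded $t$. Here $h_\nu$ is obtained by applying to $t_+^\nu$ the univariate multiplier $\zeta(\xi_1,0,\dots,0)$. It is not identically zero, because its derivative of order $\nu+1$ is $\nu!$ times the kernel of that multiplier.

Choose a bounded interval on which $|h_\nu|$ is bounded away from zero. For large $j$, the corresponding points $x+2^{-j}t\,\mathbf n(x)$ form a set $B_j\subset Q$ with
$$|B_j|\asymp2^{-j},\qquad|\Delta_jf|\ge c2^{-j\nu}\ \text{ on }B_j.$$
Take $M:=\lceil2^{jd}|B_j|\rceil\asymp2^{j(d-1)}$. Lemma 6.1 and (6.2) give
$$c\,M^{1/p'}2^{-j(\nu+1/p)}\le C\big(k^{1/p'}2^{-j(\nu+1/p)}+M^{1/p'}\sigma_k(\mathcal O_\delta(f),\Phi)_p\big).$$
Let $k=\lfloor c'M\rfloor$ with $c'$ small. The first term on the right can then be absorbed on the left, which proves (6.1) for $n=k\asymp2^{j(d-1)}$. Monotonicity gives (6.1) for all $n$.

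For the last assertion, let $h\in\mathcal O_\delta(f)$. At level $j$, there are $O(2^{j(d-1)})$ cubes within distance $C2^{-j}$ of the edge of $h$. For these, $a_J(h)\le C2^{-j(\nu+d/p)}$. For all other cubes, $a_J(h)\le C2^{-j(r+d/p)}$. If $C$ is large enough, the parent of a cube near the edge is again near the edge. Hence
$$\#\mathcal T(h,\eta)\le C\big(\eta^{-(d-1)/(\nu+d/p)}+\eta^{-d/(r+d/p)}\big).$$
The first exponent is $-\tau$. Since $r>sd$, the second term is no larger for small $\eta$. For large $\eta$, the tree is empty. ■

Together with Theorem 2.1(ii), this proves Theorem 1.1(ii).

## 7. CONVEX CLASSES

In a convex class we can superimpose many copies of a function. Random weights then spread its large coefficients over all positions, and this removes the restriction on the rate.

THEOREM 7.1. *Let $s>0$. Suppose that $f$ is supported in $Q_0$, that $\|f\|_p\le1$, and that*
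$$\sigma_n(\operatorname{conv}\mathcal O_\delta(f),\Phi)_p\le n^{-s},\qquad n\ge1.$$
*Then $\|\Delta_jf\|_1\le C(j+1)2^{-jds}$ for all $j\ge0$. In particular, $f$ is bounded in $B_\infty^{s'd}(L_1)$ for every $0<s'<s$.*

*Proof.* We may assume that $j$ is large. Fix $P$, and let $N:=\#\mathcal D_j(P)\asymp2^{jd}$. Choose $g=g_{A,t}$ at random, with $A$ of density $w$ and $t$ independent and uniform in $\{|t|\le\delta\}$. Put
$$v_I:=\mathbb E\,|\langle f\circ g,\tilde\chi_I\rangle|.$$
We claim that
$$v_I\le Cj\,N^{-1/p-s}\tag{7.1}$$
for at least half of the cubes $I\in\mathcal D_j(P)$.

Let $h$ be any combination of elements of $\mathcal O_\delta(f)$ whose coefficients have absolute sum one. Separating the positive and negative coefficients and using (2.4), we get $\sigma_{2k}(h,\Phi)_p\le k^{-s}$. Take $k:=\lfloor N/(64C_\epsilon)\rfloor$, and choose $\Lambda$ with $\#\Lambda\le2k$ and $\|h\|_{\Lambda^c}\le2k^{-s}$.

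By Theorem 3.1(ii), $Z_I$ meets $\Lambda$ for at most $N/32$ cubes of $\mathcal D_j(P)$. By Lemma 3.2 applied to $\Lambda^c$, the sum of $|\langle h,\tilde\chi_I\rangle|$ over the other cubes is at most $CN^{1/p'-s}$. Consequently, for a suitable constant $C_1$,
$$\#\{I\in\mathcal D_j(P):\ |\langle h,\tilde\chi_I\rangle|>\lambda\}\le N/16,\qquad\lambda:=C_1N^{-1/p-s}.\tag{7.2}$$

Now let $L:=\lceil1/\lambda\rceil$. Take independent copies $g_1,\dots,g_L$ of $g$ and, independently of them, independent standard Cauchy variables $X_1,\dots,X_L$. Set
$$\Xi:=\sum_{m=1}^L|X_m|,\qquad h:=\Xi^{-1}\sum_{m=1}^LX_m\,f\circ g_m.$$
Taking expectations in (7.2) shows that, for at least half of the cubes,
$$\mathbb P\{|\langle h,\tilde\chi_I\rangle|>\lambda\}\le1/8.\tag{7.3}$$
Let $\mathcal G_j$ be the set of these cubes.

Fix $I\in\mathcal G_j$, and put $Y:=\sum_m|\langle f\circ g_m,\tilde\chi_I\rangle|$. The summands of $Y$ are bounded by a constant $C_2$. If $v_I<32C_2/L$, then (7.1) holds. Otherwise we have the following three estimates.

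- By Chebyshev's inequality, $\mathbb P\{Y<Lv_I/2\}\le4C_2/(Lv_I)\le1/8$.
- For a suitable $C_3$, $\mathbb P\{\Xi>C_3L\log L\}\le1/8$. Indeed, $\max|X_m|\le16L$ outside an event of probability $1/16$, and the sum truncated at $16L$ has expectation $O(L\log L)$.
- Given the $g_m$, the variable $\Xi\langle h,\tilde\chi_I\rangle$ is distributed as $YX_1$. Hence $\mathbb P\{\Xi|\langle h,\tilde\chi_I\rangle|\ge Y\}\ge1/2$.

Combining these with (7.3), we see that with positive probability
$$Lv_I/2\le Y\le\Xi\,|\langle h,\tilde\chi_I\rangle|\le C_3\lambda L\log L.$$
Since $\log L\le Cj$, this proves (7.1).

We use this set $\mathcal G_j$ in (4.3). By (4.1) and (7.1),
$$\int_{P^*}|T_jf|\le C2^{jd/p}\max_{I\in\mathcal G_j}v_I\le Cj\,2^{-jds}.$$
Lemma 4.1, (4.4), and the rapid decay of $\rho_j$ give the same bound for $\int_P|\Delta_jf|$. We sum over $P$. Finally, the integral of $|\Delta_jf|$ outside $Q$ decays faster than any power of $2^{-j}$, because $f$ is supported in $Q_0$. ■

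Theorem 1.1(iii) now follows. If $s\le1/p'$, apply Corollary 5.2 with exponent $s'$. If $s>1/p'$, take $r>sd$ and $1/p'<s'<s$, and apply Theorem 7.1 together with Theorem 2.1(ii), (iii).

## 8. PERFORMANCE OF THE TREE ENCODER

In this section $\Phi$ is an admissible *basis*. A set $W\subset L_p(\Omega)$ is *sign invariant* if $h\in W$ implies $\sum_i\pm c_i(h)\phi_i\in W$ for every choice of signs. In $L_2$, the connection between the entropy and the sparsity of such sets was studied by Donoho [5]. We need the following form of it, whose proof uses a standard exponential moment argument.

LEMMA 8.1. *If $W$ is sign invariant, then $\sigma_{6n}(W,\Phi)_p\le4\kappa\,\varepsilon_n(W)$ for all $n\ge1$.*

*Proof.* Cover $W$ by $2^n$ closed balls of radius $\varepsilon$, and fix $h\in W$. Let $\epsilon_i$ be independent random signs. There is an event $\mathcal E$ of probability at least $2^{-n}$ on which $\sum_i\epsilon_ic_i(h)\phi_i$ lies in one fixed ball. Put
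$$\bar\epsilon_i:=\mathbb E(\epsilon_i\mid\mathcal E),\qquad\Lambda:=\{i:|\bar\epsilon_i|>1/2\}.$$
For any finite $\Lambda'\subset\Lambda$, Jensen's inequality gives
$$e^{\#\Lambda'/4}\le\mathbb E\Big(\exp\Big[\tfrac12\sum_{i\in\Lambda'}\epsilon_i\operatorname{sign}\bar\epsilon_i\Big]\,\Big|\,\mathcal E\Big)\le2^ne^{\#\Lambda'/8}.$$
Thus $\#\Lambda\le8n\ln2\le6n$.

By convexity, $\sum_i\bar\epsilon_ic_i(h)\phi_i$ lies in the same ball. For a choice of signs in $\mathcal E$, we therefore have
$$\Big\|\sum_i(\epsilon_i-\bar\epsilon_i)c_i(h)\phi_i\Big\|_p\le2\varepsilon.$$
Outside $\Lambda$, $|\epsilon_i-\bar\epsilon_i|\ge1/2$. Since $\Phi$ is a basis, (2.2) gives $\|h\|_{\Lambda^c}\le4\kappa\varepsilon$. ■

THEOREM 8.2. *Let $W$ be sign invariant in a basis that is admissible for $L_p$.*

(i) *Let $d\geq 2$. If $W$ contains $\mathcal O_\delta(f)$ for an edge function $f$ of order $\nu$, then*
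$$\varepsilon_n(W)\ge c\,n^{-(\nu+1/p)/(d-1)}.$$
*For $r\ge2\nu+2$, the tree encoder attains this rate on $\mathcal O_\delta(f)$.*

(ii) *Let $K$ be a bounded subset of $L_p$ consisting of functions supported in $Q_0$. Suppose that $W$ contains $\mathcal O_\delta(f)$ for every $f\in K$, and that $\varepsilon_n(W)=O(n^{-s})$. Assume one of the following:*

- *$s\le1-1/p$, and $K$ is bounded in $B^{t}_\infty(L_p)$ for some $t>0$;*
- *$s>1-1/p$, $W$ is convex, and $r>sd$.*

*Then, for every $s'<s$, the tree encoder with $n$ bits has distortion $O(n^{-s'})$ on $K$.*

*Proof.* Part (i) follows from Lemma 8.1, Theorem 6.2, and Theorem 2.1(ii).

In (ii), Lemma 8.1 gives $\sigma_n(W,\Phi)_p=O(n^{-s})$. In the convex case, Theorem 7.1 and Theorem 2.1(ii), (iii) complete the proof.

In the other case, choose $0<s'<s''<s$ and put $1/\tau''=s''+1/p$. By Corollary 5.2 and Theorem 2.1(i), each $f\in K$ has $O(\eta^{-\tau''})$ coefficients $a_J(f)\ge\eta$. We may assume $t<r$, and then $a_J(f)\le C|J|^{t/d}$. These coefficients therefore lie at levels $O(1+|\log\eta|)$, so that
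$$\#\mathcal T(f,\eta)\le C\eta^{-\tau''}(1+|\log\eta|).$$
For large $\eta$, the tree is empty. Thus $K$ is bounded in $\mathcal B_{\tau'}(L_p)$ with $1/\tau'=s'+1/p$, and Theorem 2.1(ii) applies. ■

## 9. DISCUSSION AND CONCLUSION

The additional hypothesis at $p=2$ cannot be omitted. The curvelet frame satisfies
$$\sigma_n(K,\Phi)_2=O(n^{-1}(\log n)^{3/2})$$
on the class $K$ of planar images with $C^2$ edges [1], whereas (6.1) would give the lower bound $cn^{-1/2}$. Read in the other direction, Theorem 6.2 says that any unconditional frame of $L_2$ with $\sigma_n=o(n^{-1/2})$ on the orbit of a disc fails to be unconditional in every other $L_q$, $1<q<\infty$. This applies to any future modification of curvelets or shearlets that keeps their advantage on edges.

Rotations cannot be omitted from the orbit either. In the tensor product Haar basis, which is unconditional in $L_p$, the indicator of a box with sides parallel to the axes is approximated to accuracy $O(2^{-L/p})$ with $O(L^d)$ terms. This holds uniformly under translations and dilations. Our results show that advantages of this kind on edges disappear under arbitrarily small changes of orientation.

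Two questions remain open. One is whether Theorem 1.1(i) holds for arbitrary functions when $s\ge1-1/p$. Our averaging argument rests on the triangle inequality in $\ell_1$, and it does not reach the spaces $\ell_\tau$ with $\tau\le1$. The other is whether the loss in the exponent in Theorem 1.1(iii) can be removed.

Finally, our lower bounds concern a fixed linear expansion. They do not apply to bases selected for the given image, to redundant dictionaries with freely chosen coefficients, or to encoders that predict signs. For $p\ne2$, a better rate on edges has to come from outside the framework of a fixed unconditional basis with signs ignored.

## REFERENCES

1. E. J. Candès and D. L. Donoho, New tight frames of curvelets and optimal representations of objects with piecewise $C^2$ singularities, *Comm. Pure Appl. Math.* **57** (2004), 219–266.
2. A. Cohen, W. Dahmen, I. Daubechies, and R. DeVore, Tree approximation and optimal encoding, *Appl. Comput. Harmon. Anal.* **11** (2001), 192–226.
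3. S. Dahlke, E. Novak, and W. Sickel, Optimal approximation of elliptic problems by linear and nonlinear mappings III: Frames, *J. Complexity* **23** (2007), 614–648.
4. D. L. Donoho, Unconditional bases are optimal bases for data compression and for statistical estimation, *Appl. Comput. Harmon. Anal.* **1** (1993), 100–115.
5. D. L. Donoho, Unconditional bases and bit-level compression, *Appl. Comput. Harmon. Anal.* **3** (1996), 388–392.
6. D. L. Donoho, Sparse components of images and optimal atomic decompositions, *Constr. Approx.* **17** (2001), 353–382.
7. L. E. Dor, On projections in $L_1$, *Ann. of Math.* **102** (1975), 463–474.
8. M. Frazier and B. Jawerth, A discrete transform and decompositions of distribution spaces, *J. Funct. Anal.* **93** (1990), 34–170.
9. V. F. Gaposhkin, On unconditional bases in $L^p$ ($p>1$) spaces, *Uspekhi Mat. Nauk* **13**, No. 4 (1958), 179–184.
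10. W. B. Johnson, B. Maurey, G. Schechtman, and L. Tzafriri, "Symmetric Structures in Banach Spaces," Memoirs of the American Mathematical Society, No. 217, 1979.
11. B. S. Kashin, Approximation properties of complete orthonormal systems, *Trudy Mat. Inst. Steklov.* **172** (1985), 187–191.
12. G. Kutyniok, J. Lemvig, and W.-Q Lim, Shearlets and optimally sparse approximations, arXiv:1106.1325.
13. N. Lev and A. Tselishchev, There are no unconditional Schauder frames of translates in $L^p(\mathbb R)$, $1\le p\le2$, arXiv:2312.01757.
14. A. M. Olevskii, "Fourier Series with Respect to General Orthogonal Systems," Springer-Verlag, Berlin/New York, 1975.
15. V. N. Temlyakov, The best $m$-term approximation and greedy algorithms, *Adv. Comput. Math.* **8** (1998), 249–265.
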